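# Self-Normalized Resets Are Minimax Optimal for Continually Learning a ReLU

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resetting inactive neurons is a standard remedy for plasticity loss. Farias and Jozefiak proposed Self-Normalized Resets (SNR) and supported it with an $O(d^2\ln T/T)$ bound on the average regret of learning one Gaussian-input ReLU. That bound assumes exact gradients, a reset oracle in place of SNR, and a single target of known norm and restricted bias. We first sharpen it to the optimal, dimension-free rate $O(1/T)$. We then remove all of these assumptions. An adaptive adversary may present $K$ arbitrary targets from the unit ball, switching at unannounced times, while the learner runs single-example SGD with SNR. We prove average regret $\tilde O(\sqrt{Kd/T})$, and $\tilde O(Kd/T)$ for targets of the kind considered before. When $d$ is at least polylogarithmic in $T$, no reset rule and no constant step size up to $1/d$ does better by more than logarithmic factors. The best fixed inactivity threshold attains only $\tilde\Theta((Kd/T)^{1/3})$.

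## 1 Introduction

*Plasticity loss* is the gradual decline in a network's ability to fit new tasks under continual training (Dohare et al., 2024). One mechanism is that a ReLU neuron which no longer fires receives no gradient. Reset methods counter this by re-initializing neurons that look inactive. The SNR algorithm of Farias and Jozefiak (2024), henceforth [FJ], resets a neuron once its silence is improbably long relative to its nominal firing rate on the current task.

The main theorem of [FJ] concerns a single neuron whose target is chosen after the initialization. It bounds the average regret of gradient descent with resets by $O(d^2\ln T/T)$. The theorem leaves a gap between the analysis and the algorithm. Gradients are exact, resets come from an oracle with a fixed threshold, there is only one task, and the target must fire on a constant fraction of inputs. The last condition excludes the situation that motivates self-normalization, in which firing rates differ widely. We analyze SNR itself without these restrictions and determine the best regret that any reset rule can achieve.

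### 1.1 Contributions

1. **The Optimal Rate with Exact Gradients.** Under the hypotheses of [FJ], their method has regret $O(1/T)$ with a constant step size. A self-normalized oracle gives the optimal $O(K/T)$ for $K$ arbitrary targets (Theorem 3.2).

2. **A Regret Guarantee for SNR.** Single-example SGD with SNR has regret $\tilde O(\sqrt{Kd/T})$ against an adaptive adversary. It has regret $\tilde O(Kd/T)$ when the labels have second moment bounded below. The same holds for a version of SNR computed from the data stream alone (Theorem 3.3).

3. **Optimality Among All Reset Rules.** We prove matching lower bounds, even for rules that know the current target. The main step shows that SGD with step size $\alpha$ fails on targets whose firing rate is well below $\alpha d$, although the labels are noiseless (Theorem 3.4(a)).

4. **The Cost of a Fixed Threshold.** Resetting after a fixed number of silent rounds has minimax regret $\tilde\Theta((Kd/T)^{1/3})$. Self-normalization therefore improves the exponent of the regret (Corollary 3.5).

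### 1.2 Related Literature

**Reset Methods.** Continual Backprop (Dohare et al., 2024) and ReDo (Sokar et al., 2023) reset neurons at a prescribed frequency. Proposition 3.2 of [FJ] compares fixed and self-normalized thresholds by their error rates in a stand-alone hypothesis test, whereas we compare the regret of the full training process. Joudaki et al. (2026) explain plasticity loss through invariant manifolds of the dynamics. We know of no earlier regret bound for SNR, and of no lower bound covering all reset rules.

**Learning a Single ReLU with Gradient Descent.** Yehudai and Shamir (2020) and Frei et al. (2020) study the bias-free problem through the correlation of the gradient with $w-v$, a device we also use. Vardi et al. (2021) prove linear convergence with a bias that is not too negative. Awasthi et al. (2023) give dimension-free correlation estimates for moderate bias, and our Theorem 3.2(a) is a short argument in their style. Guo and Vijayaraghavan (2024) handle arbitrary bias in the agnostic setting with a different algorithm. These works concern a single fixed task. Cornacchia et al. (2021) study neuron death caused by label noise.

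**Surrogate Gradients.** Dropping the derivative of the activation from the update gives the matching-loss or GLM-tron method (Auer et al., 1995; Kakade et al., 2011). It keeps learning while the neuron is silent, and has bounded cumulative loss on bounded realizable sequences (Doron-Arad et al., 2026). Wu et al. (2023) separate it from SGD on discrete inputs. Our subject is the true gradient, for which resets are needed. A silent neuron then learns nothing from the label, much as in apple tasting (Helmbold et al., 2000).

### 1.3 Roadmap of the Paper

Section 2 defines the model and the reset rules, Section 3 states the results, and Section 4 discusses their limitations. Appendix A collects tools, Appendix B treats exact gradients, Appendices C–E prove the main upper bound, and Appendix F proves the lower bounds.

## 2 Algorithm

Inputs are $x=(z,1)$ with $z\sim\mathcal N(0,I_d)$, so $\mathbb E[xx^\top]=I$. We write $w=(\tilde w,b_w)\in\mathbb R^d\times\mathbb R$, $\mathbf e=(0,\dots,0,1)$, and $\sigma(t)=\max(t,0)$. For weights $w$ and a target $v$, put $\hat y=\sigma(w^\top x)$ and $y=\sigma(v^\top x)$, and define
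$$L(w)=\mathbb E(\hat y-y)^2,\qquad q(w)=\mathbb P(w^\top x\ge0),\qquad p=\mathbb P(y>0),\qquad s=\mathbb E y^2 .$$
We call $s$ the *energy* of the target. The neuron *fires* if $w^\top x\ge 0$ and is *silent* otherwise. An example with $y>0$ is a *hit* if the neuron fires and a *miss* if it does not.

The initial weights are arbitrary with $\|w_0\|\le1$. In round $t=0,\dots,T-1$, an adversary who has seen the whole history, including $w_t$, picks $v_t$ with $\|v_t\|\le 1$. A fresh input $x_t$ is then drawn. A *task* is a maximal stretch of equal targets, and there are at most $K$ tasks. Writing $L_t$ and $p_t$ for the loss and firing rate under $v_t$, the average regret is
$$R_T=\frac1T\sum_{t=0}^{T-1}L_t(w_t).$$

> **Algorithm 1: SGD with resets.**
> **Input:** a step size $\alpha$, a reset distribution $\mathcal D$, and a reset test. Start with counters $a=m=0$.
> In round $t$:
> 1. If the neuron fires, set $w_{t+1}=w_t-\alpha(w_t^\top x_t-y_t)x_t$ and $a=m=0$.
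> 2. Otherwise set $w_{t+1}=w_t$, $a\gets a+1$ and $m\gets m+\mathbf 1\{y_t>0\}$. If the test now holds, redraw $w_{t+1}\sim\mathcal D$ and set $a=m=0$.

Our $\alpha$ absorbs the factor $2$ in the gradient. Let $\Lambda=\Lambda_0+\ln(dT)$, where $\Lambda_0$ is a sufficiently large absolute constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$. We consider three tests.

- **SNR:** $(1-p_t)^{a-1}\le\eta$, with $\eta=e^{-2\Lambda}$.
- **Counting SNR:** $m\ge\Lambda$.
- **Fixed threshold $r$:** $a\ge r$.

The first is the test $\mathbb P(A\ge a)\le\eta$ of Algorithm 1 in [FJ], where $A$ is the inter-firing time under the optimal weights for the current task. The second measures silence by the number of times the target has fired, so it needs no knowledge of $p_t$.

## 3 Theoretical Analysis

### 3.1 Exact Gradients with a Reset Oracle

In this subsection each round is either a reset or a step $w_{t+1}=w_t-\alpha g(w_t)$, where
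$$g(w)=\tfrac12\nabla L(w)=\mathbb E\big[(w^\top x-y)\,x\,\mathbf 1\{w^\top x\ge0\}\big].$$
We recall the result that we improve.

**Theorem 3.1** ([FJ], Theorem 3.3). *Let $w_0$ and all resets be uniform on $lS^{d-1}\times\{0\}$. Let a single target $v$, chosen after $w_0$, satisfy*
$$-b_v\le\tfrac{\|\tilde v\|}{2\sqrt{2\pi}},\qquad \|\tilde v\|=2\pi l,\qquad \|v\|\ge C_1,\qquad \|\tilde v\|\ge C_2\|v\|.$$
*Reset whenever $\mathbb E\sigma(w_t^\top x)\le\delta$, where $0<\delta<\big(C_2^2/(8\pi^2(\sqrt3+2/C_1))\big)^3$. For $\alpha\le 1/(d+1)$ of order $1/d$, we have $\mathbb E R_T=O(d^2\ln T/T)$.*

**Theorem 3.2.** *Let $0<\alpha\le1/2$.*

*(a) For the targets, resets and oracle of Theorem 3.1, $\mathbb E R_T\le C'/(\alpha T)$, where $C'$ depends only on $l$, $C_2$ and $\delta$.*

*(b) Against the adversary of Section 2, reset whenever $\mathbb P(\mathrm{miss})>p_t/2$, to a point $b\mathbf e$ with $b\in[0,1]$. Then $R_T\le CK/(\alpha T)$ for an absolute constant $C$.*

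**Remarks.** The rate $K/T$ is optimal for $K\le T$. In each of the first $K$ rounds, one of the targets $0$ and $\mathbf e$ gives loss at least $1/4$.

### 3.2 Stochastic Gradients with Self-Normalized Resets

Fix a parameter $\epsilon\in[1/T,1]$ and take
$$\alpha=\frac{\epsilon}{d\Lambda^{54}},\qquad \mathcal D\ \text{any distribution on }\{w:\ b_w=\epsilon/4,\ \|\tilde w\|\le\epsilon\Lambda^{-26}\}.\tag{1}$$
A reset thus gives small weights and a small positive bias, a familiar initialization heuristic. Let $T_\epsilon$ be the number of rounds whose target has energy below $\epsilon$. The following is our main result.

**Theorem 3.3.** *Run Algorithm 1 with the parameters (1) and with SNR or counting SNR. For all $d,K,T$ and every adversary,*
$$\mathbb E R_T\le C\Lambda^{60}\,\frac{Kd}{\epsilon T}+65\,\epsilon\,\frac{\mathbb E T_\epsilon}{T}.$$
*With the fixed threshold $r=\lceil8\Lambda/\epsilon\rceil$, the same bound holds with $\epsilon^2$ in place of $\epsilon$ in the first term.*

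**Remarks.** The targets of Theorem 3.1, rescaled into the unit ball, have energy bounded below by a constant (Proposition A.1). For them $\epsilon$ is a constant, $T_\epsilon=0$, and the regret is $\tilde O(Kd/T)$ without knowledge of $K$. Up to logarithms this is optimal among all learning algorithms (Proposition F.4).

The proof has two parts. From arbitrary weights, the neuron converges or is reset within $\tilde O(1/(\alpha p))$ rounds. Each of these rounds has amortized cost $O(s)=O(p)$, so the firing rate cancels. After a reset, exact gradient descent never misses a positive label, and SGD stays close enough to it that a second reset is unlikely.

### 3.3 Comparison to Other Reset Schemes

A *reset scheme* is SGD with a constant step size $\alpha\in(0,1/d]$, together with a distribution $\mathcal D$ on the unit ball and an arbitrary rule. After any round, the rule may replace the weights by a fresh draw from $\mathcal D$. It may use the entire history, including the current and past targets.

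**Theorem 3.4.** *Suppose $d\ge\Lambda^{30}$ and $Kd\le T$, and fix any $w_0$ in the unit ball.*

*(a) Let $0<\epsilon\le c$, where $c$ is a small absolute constant. For every reset scheme there is an adversary, using only targets of energy at least $\epsilon$, such that*
$$\mathbb E R_T=\tilde\Omega\Big(\min\Big\{\frac{Kd}{\epsilon T},\sqrt{\frac{Kd}{T}}\Big\}\Big).$$

*(b) Let $K\ge2$. For every reset scheme whose rule is a fixed threshold, there is an adversary such that $\mathbb E R_T=\tilde\Omega\big((Kd/T)^{1/3}\big)$.*

Theorem 3.3 with parameter $\max\{\epsilon,\sqrt{Kd/T}\}$ matches (a). With parameter $(Kd/T)^{1/3}$ it matches (b). In particular:

**Corollary 3.5.** *Suppose $d\ge\Lambda^{30}$ and $2\le K\le T/d$. Over all targets in the unit ball, the minimax regret of reset schemes is $\tilde\Theta((Kd/T)^{1/2})$, and both versions of SNR attain it. The minimax regret of fixed-threshold schemes is $\tilde\Theta((Kd/T)^{1/3})$.*

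## 4 Discussion and Limitations

**Why Self-Normalization Helps.** Learning a target with firing rate $p$ requires a step size of at most about $p/d$, and tolerance for silences of length about $1/p$. A fixed threshold keeps that tolerance after the adversary moves to a target that fires often. It then waits about $d/p^2$ rounds at constant loss. SNR adjusts its tolerance to the new target and pays only about $d/p$.

**Limitations.** The results concern one neuron, Gaussian inputs and noiseless labels. The powers of $\Lambda$ are large and not optimized, so (1) is not a practical prescription. The worst-case tuning uses $K$ and $T$. We analyze SNR with the nominal firing rate and its counting version, but not the trailing-window estimate used in the experiments of [FJ]. Theorem 3.4 does not cover adaptive step sizes or surrogate gradients.

## A Supporting Propositions

The letters $c,C$ denote positive absolute constants that may change between lines. The constant $\Lambda_0$ is chosen last, so that $C\le\Lambda$ and $\Lambda^C\le e^\Lambda$. Note that $dT\le e^\Lambda$.

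We write $\mathrm{negl}$ for a quantity of size at most $Ce^{-c\Lambda^2}$. It remains so after multiplication by $e^{O(\Lambda)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathrm{negl}$.

For a fixed vector $\theta$, w.o.p. $|\theta^\top x|\le\Lambda\|\theta\|$ and $\|x\|^2\le B:=d\Lambda^2$. If $d\ge\Lambda^2$, then w.o.p. $d/2\le\|x\|^2\le3d/2$. By Cauchy–Schwarz, the exceptional events contribute $\mathrm{negl}$ to the moments computed below.

Let $\varphi,\Phi$ be the standard normal density and distribution function. For $t\ge0$ we have $\Phi(-t)/2\le\varphi(t)\le(1+t)\Phi(-t)$. Gaussian integration by parts gives
$$\mathbb E[\sigma(w^\top x)x]=q(w)\,w+f(w)\,\mathbf e,\qquad f(w)=\|\tilde w\|\,\varphi(b_w/\|\tilde w\|),\tag{2}$$
with $f(w)=0$ if $\tilde w=0$. The function $f$ is positively homogeneous and $\frac14$-Lipschitz in $b_w$. Using (2) when $b_w\le0$, and $q(w)\ge1/2$ otherwise, we get
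$$\mathbb E\hat y^2\le2q(w)\|w\|^2,\qquad s\le2p\|v\|^2.\tag{3}$$

If adapted events $A_t$ have conditional probabilities $\pi_t$, then w.o.p., on every time interval,
$$\sum\mathbf 1_{A_t}\le2\sum\pi_t+2\Lambda^2,\qquad\sum\pi_t\le2\sum\mathbf 1_{A_t}+2\Lambda^2.\tag{4}$$
This follows from Markov's inequality for the supermartingales $\exp\sum(\mathbf 1_{A_t}-2\pi_t)$ and $\exp\sum(\pi_t/2-\mathbf 1_{A_t})$, and a union bound.

**Proposition A.1.** *Let $q(w)>0$, let $\mathbb P_w,\mathbb E_w$ denote conditioning on $w^\top x\ge0$, and let $U=\theta^\top x$ and $\tau>0$.*

*(i) $\mathbb E_wU^4\le C(\mathbb E_wU^2)^2$ and $\mathbb P_w\big(|U|<\tau(\mathbb E_wU^2)^{1/2}\big)\le C\tau$.*

*(ii) If $b_w\ge-\Gamma\|\tilde w\|$ with $\Gamma\ge1$, then $\mathbb E_wU^2\ge c\Gamma^{-4}\|\theta\|^2$. Hence $\mathbb P_w(|U|<\tau\|\theta\|)\le C\Gamma^2\tau$.*

*Proof.* The inequalities in (i) hold for every affine function under every log-concave probability measure (Carbery and Wright, 2001). The conditional law of $z$ is log-concave.

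Part (ii) is immediate if $\tilde w=0$. Otherwise conditioning affects only the component of $z$ along $\tilde w$. Its conditional mean and density are at most $1+\Gamma$, so its variance is at least $c\Gamma^{-2}$. Therefore $\|\tilde\theta\|\le C\Gamma(\mathbb E_wU^2)^{1/2}$, and
$$|b_\theta|\le|\mathbb E_wU|+(1+\Gamma)\|\tilde\theta\|\le C\Gamma^2(\mathbb E_wU^2)^{1/2}.\qquad\blacksquare$$

Part (ii) applies with $\Gamma=\Lambda$ whenever $q(w)\ge\Phi(-\Lambda)$, and $\Phi(-\Lambda)=\mathrm{negl}$.

**Proposition A.2.** *If $\|w'-w\|\le2\Lambda^{-4}\|w\|$, then $|q(w')-q(w)|\le\frac18\min\{q(w),1-q(w)\}+\mathrm{negl}$.*

*Proof.* We may assume $\|w\|=1$. Recall that $q(w)=\Phi(b_w/\|\tilde w\|)$. If $|b_w|\le\Lambda\|\tilde w\|$, then $\|\tilde w\|\ge1/(2\Lambda)$, and the argument of $\Phi$ changes by at most $C\Lambda^{-2}$. The functions $\ln\Phi(\pm t)$ are $(\Lambda+2)$-Lipschitz on $|t|\le\Lambda+1$. So $q$ and $1-q$ each change by a factor within $e^{\pm C/\Lambda}$. Otherwise both arguments have the same sign and size at least $\Lambda/2$, and the difference is $\mathrm{negl}$. ∎

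**Proposition A.3.** *For an example on which the neuron fires, let $w^+=w-\alpha(w^\top x-y)x$, $\ell=(w^\top x-y)^2$ and $h=(w^\top x-y)(w-v)^\top x$. Then $h\ge\ell$. If $\alpha\|x\|^2\le3/2$, then for every $\theta$,*
$$\|w^+-v\|^2\le\|w-v\|^2-\tfrac\alpha2h,\tag{5}$$
$$\|w^+-\theta\|^2\le\|w-\theta\|^2-\tfrac\alpha4\ell+4\alpha(\theta^\top x-y)^2.\tag{6}$$
*If $b_w\ge-\Gamma\|\tilde w\|$ with $\Gamma\ge 1$, then with $\mathbb P_w$-probability at least $3/4$,*
$$h\ge c\Gamma^{-4}\|w-v\|\min\{\|w-v\|,\|w\|\}.\tag{7}$$

*Proof.* If $v^\top x\ge0$, then $h=\ell=((w-v)^\top x)^2$. Otherwise $h=(w^\top x)\,|(w-v)^\top x|\ge\ell$. Expanding the square gives (5). Proposition A.1(ii), applied to $\theta=w$ and $\theta=w-v$, gives (7).

For (6), which is the classical estimate of Cesa-Bianchi et al. (1996), the increase in squared distance is at most $\alpha(-\ell/2+2\sqrt\ell\,|\theta^\top x-y|)$. Now use $2\sqrt\ell\,t\le\ell/4+4t^2$. ∎

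For a unit target, call $w$ *tiny* if $\|w\|\le e^{-11\Lambda}$. Call a label *exceptional* if $0<y<e^{-4\Lambda}$. By Proposition A.1(ii) with $w=\mathbf e$, an exceptional label occurs within $T$ rounds with probability at most $Ce^{-3\Lambda}$.

**Proposition A.4.** *Let $\|v\|=1$ and $\alpha\ge e^{-2\Lambda}$. Consider SGD without resets on examples with $\alpha\|x\|^2\le3/2$ and no exceptional label. The norm of $w$ increases only at hits. After a hit at a tiny iterate, no later iterate is tiny.*

*Proof.* The first claim is (6) with $\theta=0$. A tiny $w$ has $\big|\|w-v\|^2-1\big|\le3e^{-11\Lambda}$. A hit there has $\ell\ge e^{-8\Lambda}/4$. By (5), it lowers the nonincreasing quantity $\|w-v\|^2$ by at least $e^{-10\Lambda}/8>6e^{-11\Lambda}$. ∎

## B Convergence with Exact Gradients

Let $G=\langle g(w),w-v\rangle=\mathbb E[h\mathbf 1_{\rm fire}]$. Since $\mathbb E xx^\top=I$, we have $\|g\|^2\le\mathbb E[\ell\mathbf 1_{\rm fire}]\le\min\{G,L\}$. So for $\alpha\le1$, an exact step satisfies
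$$\|w^+-v\|^2\le\|w-v\|^2-\alpha G,\qquad\|w^+\|^2\le\|w\|^2-\alpha(\mathbb E\hat y^2-s).\tag{8}$$

**Lemma B.1.** *Let $v\ne0$, $\alpha\le1/2$ and $b\ge0$. Set $\bar w_0=b\mathbf e$ and $\bar w_{t+1}=\bar w_t-\alpha g(\bar w_t)$. Then*
$$\bar w_t=\lambda_tv+k_t\mathbf e\quad\text{with }\lambda_t\in[0,1],\ k_t\ge0,$$
*so $\bar w_t$ has no misses. If also $\|v\|=1$ and $0<b\le\min\{p/2,1/4\}$, then*
$$S_t:=b+\alpha\sum_{j<t}L(\bar w_j)\le\min\{2,\ 6(\lambda_t+k_t)\}.$$

*Proof.* Start from $\lambda_0=0$ and $k_0=b$. Suppose the representation holds at time $t$, and write $q=q(\bar w_t)\ge p$. As there are no misses, $g(\bar w_t)=\mathbb E[(\hat y-y)x]$. By (2), we may take
$$\lambda_{t+1}=(1-\alpha q)\lambda_t+\alpha p\in[0,1],\qquad k_{t+1}=(1-\alpha q)k_t+\alpha\big(f(v)-f(\bar w_t)\big).$$
Since $f(\bar w_t)\le\lambda_tf(v)+k_t/4$, we get $k_{t+1}\ge(1-2\alpha)k_t\ge0$.

For the second claim, $\lambda_{t+1}+k_{t+1}\ge(1-2\alpha)(\lambda_t+k_t)+2\alpha b$, so $\lambda_t+k_t\ge b$ for all $t$. Without misses $G\ge L$. Hence (8) gives
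$$\alpha\sum_{j<t}L(\bar w_j)\le(1+b)^2-\|\bar w_t-v\|^2\le\min\{(1+b)^2,\ 3b+2(\lambda_t+k_t)\}.\qquad\blacksquare$$

**Proof of Theorem 3.2(a).** Here $c',C'$ may depend on $l,C_2,\delta$. By (8), $\|w_t\|\le l+2\|v\|\le C'$. If the oracle does not trigger, then $\delta<\mathbb E\hat y\le\|w\|\sqrt{q(w)}$. Thus $\|w\|>\delta$ and $b_w\ge-C'\|\tilde w\|$, and (7) gives $G\ge c'\|w-v\|^2\ge c'L(w)$. By (8), the total loss from one initialization to the next is at most $C'/\alpha$.

The function $t\mapsto(\sigma(t)-y)^2-t^2=y^2-\sigma(-t)^2-2y\sigma(t)$ is concave. It follows that $L(w^+)\le L(w)-(2\alpha-\alpha^2)\|g\|^2\le L(w)$.

Lemmas D.8 and D.9 of [FJ] state that, under the present hypotheses, a fresh draw has $L\le s-\|\tilde v\|^2/(8\pi^2)$ with probability at least $1/2$, and that no point with such a loss triggers the oracle. So the expected number of resets is at most $2$. ∎

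**Proof of Theorem 3.2(b).** By Lemma B.1 each task contains at most one reset. Consider a round without a reset. If $p=0$, then $L\le G$, and the norm does not increase by (8).

If $p>0$, the neuron fires with $\mathbb P_v$-probability at least $1/2$. Proposition A.1(i) then gives
$$\mathbb E[U^2\mathbf 1_{\rm hit}]\ge c\,p\,\mathbb E_vU^2\quad\text{for every }U=\theta^\top x.\tag{9}$$
Take $\theta=w-v$. On a hit $U^2=h$, and on a miss $y^2\le U^2$. Hence $L\le CG$.

Next take $\theta=w$ and $\Gamma=\max\{1,-b_v/\|\tilde v\|\}$. Then (9) and Proposition A.1(ii) give $\mathbb E\hat y^2\ge cp\Gamma^{-4}\|w\|^2$. Also $s\le2p\Gamma^{-4}$. For $\Gamma=1$ this is (3). For $\Gamma>1$ it holds because $\|\tilde v\|\le1/\Gamma$, and the overshoot of a Gaussian above $\Gamma$ is stochastically dominated by an exponential of rate $\Gamma$.

By (8), the squared norm can therefore increase only when $\|w\|\le C$, and then by at most $1$. So all iterates have norm at most $C$. Summing the first inequality of (8) bounds the loss of each task by $C/\alpha$. ∎

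## C Time Until Convergence or a Reset

In Appendices C and D the parameters are (1), and the target is fixed with $s\ge\epsilon$. Then $p\ge\epsilon/2$ and $\|v\|\ge\sqrt\epsilon$. Let $r=\lceil4\Lambda/p\rceil$ for the two versions of SNR, and $r=\lceil8\Lambda/\epsilon\rceil$ for the fixed threshold.

Call a round *regular* if $\|x_t\|^2\le B$, and note that $\alpha B=\epsilon\Lambda^{-52}$. Call $w$ *converged* if $\|w-v\|\le e^{-\Lambda}\|v\|$. Rescaling $w$ and $v$ together commutes with the updates and leaves the tests unchanged. In both proofs we rescale so that $\|v\|=1$.

**Lemma C.1.** *Start from any counters and any weights of norm at most $T$. Let $N$ be the number of rounds until a reset occurs or the weights are converged, truncated at $T$. Then $\mathbb EN\le Cr\Lambda^5/\alpha$.*

*Proof.* We also stop after the first irregular round or exceptional label. This changes $\mathbb EN$ by at most $1$. We bound the number of rounds of four kinds, writing $q=q(w_t)$.

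*Kind 1: $q\le1/(4r)$.* From such weights, the next $r$ inputs are all silent with probability at least $3/4$. They contain at least $\Lambda$ positive labels with probability at least $3/4$. If both events occur, each of the three tests triggers. Cover the rounds of this kind greedily by windows of length $r$. Each window ends the process with conditional probability at least $1/2$, so the expected number of these rounds is at most $2r$.

*Kind 2: $q>1/(4r)$ and $w_t$ is not tiny.* With probability at least $1/(8r)$, the round is regular, the neuron fires, and (7) holds with $\Gamma=\Lambda$. By (5), the nonincreasing distance $\Delta=\|w_t-v\|$ then drops by at least $c\alpha\Lambda^{-4}\mu(\Delta)$, where
$$\mu(\Delta)=\min\big\{\Delta,\ \max\{|\Delta-1|,e^{-11\Lambda}\}\big\}.$$
We have $\Delta\in[e^{-\Lambda},e^{3\Lambda}]$. Cutting this range dyadically around $0$ and around $1$ gives $O(\Lambda)$ intervals, on each of which $\mu$ is at least a constant times the length. So there are at most $C\Lambda^5/\alpha$ such drops. The expected number of rounds of this kind is at most $Cr\Lambda^5/\alpha$.

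*Kind 3: $w_t$ is tiny and $q\ge1-p/2$.* By Proposition A.4, the tiny iterates form a single stretch, which ends at its first hit. A round of this kind is a hit with probability at least $p/2$. The expected number is thus at most $2/p\le r$.

*Kind 4: $w_t$ is tiny and $1/(4r)<q<1-p/2$.* Throughout the tiny stretch, the iterates agree with the auxiliary chain
$$w'=w-\alpha\,\sigma(w^\top x)\,x\,\mathbf 1\{\|x\|^2\le B\}.$$
If the stretch starts at $0$, it has no round of this kind. Otherwise the chain never vanishes, because $\|w'-w\|\le\|w\|/2$. We track $\psi(w)=b_w/\|w\|\in[-1,1]$ along it.

By homogeneity we may compute the drift at $\|w\|=1$. There $\nabla\psi=\mathbf e-b_ww$, and the Hessian of $\psi$ is bounded outside the ball of radius $1/2$. By (2) and (3),
$$\mathbb E\psi(w')-\psi(w)\le-\alpha\|\tilde w\|^2f(w)+C\alpha^2Bq+\mathrm{negl}.$$
In a round of kind 4 we have $|b_w|\le\Lambda\|\tilde w\|$, so $\|\tilde w\|^2f(w)\ge c\Lambda^{-3}\min\{q,1-q\}$. Moreover $\min\{q,1-q\}\ge\max\{1/(4r),\,pq/2\}$ and $\alpha B\le2p\Lambda^{-52}$. The drift is therefore at most $-c\alpha\Lambda^{-3}/r$.

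In rounds of kinds 1 and 3 the drift is at most $\alpha$, for an expected total of at most $3r\alpha\le1$. Optional stopping at the end of the stretch bounds the expected number of rounds of kind 4 by $Cr\Lambda^3/\alpha$. ∎

## D Stability After a Reset

**Lemma D.1.** *Start from a draw of $\mathcal D$ with zero counters. Under each of the three tests, the probability of a reset within $T$ rounds is at most $1/2$.*

*Proof.* Before rescaling we have $\epsilon\le s\le\min\{1,2p\}\|v\|^2$. So the rescaled initial bias $b$ satisfies $\epsilon/4\le b\le\min\{p/2,1/4\}$. Let $w_t$ be SGD without resets, and let $\bar w_t,S_t$ be as in Lemma B.1. Put
$$D_t=w_t-\bar w_t,\qquad Z_t=\|D_t\|^2/S_t^2,\qquad\kappa=\Lambda^{-25}.$$
Let $t_1$ be the first time with $L(\bar w_t)\le\Lambda^{-16}p$, or $T$ if that is earlier. This time is deterministic.

*Step 1: only small labels are missed.* Suppose $Z_t\le\kappa^2$. W.o.p. $y\le\Lambda$ and $|D_t^\top x|\le\Lambda\kappa S_t$. In that case, if $y>0$,
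$$w_t^\top x\ge\lambda_ty+k_t-\Lambda\kappa S_t\ge S_t\Big(\frac y{6\Lambda}-\Lambda\kappa\Big).$$
So a miss requires $0<y<6\Lambda^2\kappa$. By Proposition A.1(ii), this has probability at most $C\Lambda^4\kappa p$. Hence
$$\mathbb E\big[y\,|D_t^\top x|\,\mathbf 1_{\rm miss}\big]\le C\Lambda^7\kappa^3S_t\,p+\mathrm{negl}.\tag{10}$$

*Step 2: SGD tracks gradient descent.* Condition on the past, and suppose $t<t_1$ and $Z_t\le\kappa^2$. Let $H=\mathbb E(\sigma(w_t^\top x)-\sigma(\bar w_t^\top x))^2$. For every $w$ we have $g(w)=\mathbb E[(\hat y-y)x]+\mathbb E[yx\mathbf 1_{\rm miss}]$. Since $\bar w_t$ has no misses, and $\sigma$ is nondecreasing and $1$-Lipschitz,
$$\langle D_t,g(w_t)-g(\bar w_t)\rangle\ge H-\mathbb E\big[y\,|D_t^\top x|\,\mathbf 1_{\rm miss}\big].$$
The stochastic gradient $\hat g_t$ satisfies
$$\mathbb E\|\hat g_t-g(\bar w_t)\|^2\le2BL(w_t)+2L(\bar w_t)+\mathrm{negl}\le4BH+6BL(\bar w_t)+\mathrm{negl}.$$
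As $4\alpha^2BH\le2\alpha H$, these bounds and (10) give
$$\mathbb E\|D_{t+1}\|^2\le\|D_t\|^2+C\alpha\Lambda^7\kappa^3S_t\,p+6\alpha^2BL(\bar w_t)+\mathrm{negl}.$$
Now use $p\le\Lambda^{16}L(\bar w_t)$ and $\alpha L(\bar w_t)=S_{t+1}-S_t$, and divide by $S_{t+1}^2$:
$$\mathbb EZ_{t+1}\le Z_t+C\Lambda^{23}\kappa^3\,\frac{S_{t+1}-S_t}{S_{t+1}}+6\alpha B\,\frac{S_{t+1}-S_t}{S_{t+1}^2}+\mathrm{negl}.$$
The two fractions sum over $t$ to at most $\ln(2/b)\le\Lambda$ and $1/b\le4/\epsilon$, respectively. Also $Z_0\le16\Lambda^{-52}$. Stop at $t_1$ or at the first time $Z_t>\kappa^2$. Markov's inequality yields
$$\mathbb P\big(\max_{t\le t_1}Z_t>\kappa^2\big)\le\kappa^{-2}\big(40\Lambda^{-52}+C\Lambda^{24}\kappa^3+\mathrm{negl}\big)\le C/\Lambda.$$

*Step 3: misses remain rare.* Suppose $Z_t\le\kappa^2$ for all $t\le t_1$ and all rounds are regular. If $t_1<T$, Proposition A.1(ii) gives
$$\Lambda^{-16}p\ge L(\bar w_{t_1})\ge p\,\mathbb E_v\big((\bar w_{t_1}-v)^\top x\big)^2\ge cp\Lambda^{-4}\|\bar w_{t_1}-v\|^2.$$
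So $\|w_t-v\|\le\Lambda^{-5}$ at time $t_1$, and by (5) at all later times. A miss implies $y\le|(w_t-v)^\top x|$.

Together with Step 1, this shows that at every iterate a miss requires $0<y\le\Lambda^{-4}$, apart from an event of probability $\mathrm{negl}$. Proposition A.2, applied to $v$ and $v-\Lambda^{-4}\mathbf e$, gives
$$\mathbb P(\mathrm{miss})\le\tfrac18\min\{p,1-p\}+\mathrm{negl}.\tag{11}$$

*Step 4: the test does not trigger.* The weights are constant during a run of silent rounds. Consider a run that starts at weights satisfying (11). Then
$$1-q\le(1-p)(1+p/4)+\mathrm{negl}\le(1-p)^{3/4}+\mathrm{negl}.$$
SNR and the fixed threshold require the run to reach a length $a\le r$ with $(1-p)^a\le\eta$. This has probability at most $e^{-3\Lambda/2}+\mathrm{negl}$.

Counting SNR requires at least $\Lambda$ misses before the first firing. Since $\mathbb P(\mathrm{miss})\le p/7$ and $\mathbb P(\mathrm{miss})+q\ge p$, this has probability at most $7^{-\Lambda}$.

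A union bound over the $T$ possible starts of the run shows that a reset has probability at most $C/\Lambda$ in total. ∎

## E Regret Guarantees

**Proof of Theorem 3.3.** Let $\ell_t=(\hat y_t-y_t)^2$, so that $T\,\mathbb ER_T=\mathbb E\sum_t\ell_t$.

*Irregular rounds.* Put $\chi_t=\max\{1,\alpha\|x_t\|^2\}$. With or without a reset, $\|w_{t+1}\|\le\chi_t(\|w_t\|+1)$. Hence $\|w_t\|\le T\prod_{j<t}\chi_j$ for $t<T$. Since $\mathbb E\chi_j^4\le1+\mathrm{negl}$, we get $\mathbb E\ell_t^2\le CT^4$. By Cauchy–Schwarz, the event that some round is irregular contributes $\mathrm{negl}$. Until the first irregular round, $\|w_t\|\le T$. All counts below refer to the process stopped after that round.

*Segments.* Consider the tasks of energy at least $\epsilon$, and cut each of them at its resets into *segments*. During a segment the process agrees with one whose target never changes. So Lemmas C.1 and D.1 apply conditionally on the past, however the adversary chooses the switching time. By Lemma D.1, the number $M$ of segments satisfies $\mathbb EM\le3K$.

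By (5), converged weights stay converged until the end of their segment. Let $J$ be the set of all rounds other than these converged rounds. If all rounds are regular, the rounds outside $J$ have total loss at most $TBe^{-2\Lambda}\le1$.

*Amortization.* Let $\theta_t$ be the most recent reset point, or $0$ before the first reset. Then $\|\theta_t\|\le\epsilon$. Put $\Psi_t=\|w_t-\theta_t\|^2$, so that $\Psi_0\le1$ and a reset sends $\Psi$ to $0$. In a silent round $\ell_t=y_t^2$. With (6), this shows that in every regular round
$$\ell_t\le\frac4\alpha(\Psi_t-\Psi_{t+1})+32(\theta_t^\top x_t)^2+33y_t^2.$$
At the end of a stretch of converged rounds, $\Psi\le9$. Therefore $\sum_{t\in J}(\Psi_t-\Psi_{t+1})\le1+9M$. Whether $t\in J$ is determined before $x_t$ is drawn. Writing $s_t$ for the energy of $v_t$, we obtain
$$T\,\mathbb ER_T\le\frac{CK}\alpha+65\,\mathbb E\sum_{t\in J}\max\{\epsilon,s_t\}.$$

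The rounds with $s_t<\epsilon$ contribute at most $65\epsilon\,\mathbb ET_\epsilon$. By Lemma C.1, a segment of energy $s$ contributes at most $Csr\Lambda^5/\alpha$ in conditional expectation. For both versions of SNR, (3) gives $sr\le10\Lambda$. For the fixed threshold, $sr\le9\Lambda/\epsilon$. Substituting $1/\alpha=d\Lambda^{54}/\epsilon$ completes the proof. ∎

## F Negative Results

Until Proposition F.4 we assume $d\ge\Lambda^{30}$, $Kd\le T$ and $\alpha\le1/d$. Then w.o.p. $d/2\le\|x_t\|^2\le3d/2$ in every round, and (5) and (6) apply.

For a unit vector $u\in\mathbb R^d$, define the unit target
$$v_{p,u}=\frac{(u,-\beta)}{\sqrt{1+\beta^2}},\qquad\Phi(-\beta)=p.$$
We always take $e^{-2\Lambda}\le p\le p_0$, where $p_0$ is a small absolute constant. By Proposition A.1, $s\ge cp\Lambda^{-4}$. For uniform $u$ and fixed $\theta\in\mathbb R^d$, we use the standard bound
$$\mathbb P(|u^\top\theta|>\tau\|\theta\|)\le2e^{-d\tau^2/2}.\tag{12}$$
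Call $w$ *good* if $L(w)\le s/2$, and *misaligned* if $|u^\top\tilde w|\le\Lambda^{-5}\|w\|$.

**Lemma F.1.** *(i) If $w$ is good, then $cp\le q(w)\le Cp$, $\mathbb P(\mathrm{hit})\ge cp$ and $\|w\|^2\ge cs/p$.*

*(ii) If $w$ is misaligned, then it is not good, and*
$$\mathbb P(\mathrm{hit})\le2p\,q(w)+\mathrm{negl},\qquad\mathbb P(\mathrm{hit},\ y\ge\Lambda^{-3})\ge\tfrac12p\,q(w)-\mathrm{negl}.$$

*Proof.* (i) Write $Q=\mathbb E\hat y^2$ and $q=q(w)$. If $w$ is good, then $2\mathbb E[\hat yy]\ge Q+s/2\ge\sqrt{2sQ}$, and $Q\ge cs$ by the triangle inequality. Hölder's inequality and Proposition A.1(i) give
$$\mathbb E[\hat yy]\le\mathbb P(\mathrm{hit})^{1/2}(\mathbb E\hat y^4\,\mathbb Ey^4)^{1/4}\le C\,\mathbb P(\mathrm{hit})^{1/2}(pq)^{-1/4}\sqrt{sQ}.$$
Thus $c\sqrt{pq}\le\mathbb P(\mathrm{hit})\le\min\{p,q\}$, which proves the first two claims. The third follows from (3).

(ii) Given $\xi=u^\top z$, the neuron fires with probability $q(w')$, where $w'=w+(u^\top\tilde w)(-u,\xi)$. For $|\xi|\le\Lambda$, Proposition A.2 gives $|q(w')-q|\le q/8+\mathrm{negl}$. The label is a function of $\xi$, and $\mathbb P(y\ge\Lambda^{-3})\ge(1-C/\Lambda)p$ by Proposition A.1(ii). This proves both estimates. If $w$ were also good, we would have $cp\le Cp^2+\mathrm{negl}$, which fails for small $p_0$. ∎

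**Lemma F.2 (large steps).** *Let $\alpha\ge1/T$, $p=\alpha d\Lambda^{-31}$, and let $u$ be uniform. Under any reset scheme run on the single target $v_{p,u}$, with probability at least $1/2$ no iterate is good. Hence $\mathbb ER_T\ge s/4\ge c\,\alpha d\Lambda^{-35}$.*

*Proof.* Draw a potential reset point for every round in advance. Whatever the rule does, each iterate lies on one of at most $T$ reset-free trajectories. Each of them starts in the unit ball, independently of $u$ and the inputs. We exclude exceptional labels once, at a cost of $Ce^{-3\Lambda}$ in probability. All other events below hold w.o.p., so it suffices to treat one trajectory.

Along it, $\|w_t\|\le3$ by (5), $y_t\le\Lambda$, and $\hat y_t\le\Lambda\|w_t\|$. With $y'_t=y_t\mathbf 1_{\rm hit}$, every round obeys
$$w_{t+1}=w_t-\alpha\big(\sigma(w_t^\top x_t)-y'_t\big)x_t.\tag{13}$$
Let $n=\lfloor d\Lambda^{-14}\rfloor$.

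*Step 1: every iterate preceded by at most $\Lambda n$ hits is tiny or misaligned.* We use a counting argument in the spirit of sample compression (Littlestone and Warmuth, 1986). The map $w\mapsto w-\alpha\sigma(w^\top x_t)x_t$ is $1$-Lipschitz. So rounding each $y'_t$ down to a multiple of $e^{-14\Lambda}$ changes the solution of (13) by at most $e^{-13\Lambda}$.

There are at most $e^{16\Lambda^2n}\le e^{16d\Lambda^{-12}}$ rounded sequences with entries in $[0,\Lambda]$ and at most $\Lambda n$ nonzero entries. Each fixed sequence produces vectors independent of $u$. By (12) and a union bound, w.o.p. all these vectors satisfy $|u^\top\tilde w|\le\frac12\Lambda^{-5}\|w\|$. For an iterate that is not tiny, the rounding error is at most $e^{-2\Lambda}\|w_t\|$, so the iterate is misaligned.

By Lemma F.1, neither tiny nor misaligned weights are good. It remains to show that there are fewer than $\lfloor\Lambda\rfloor n$ hits.

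*Step 2: counting hits.* Proposition A.1(ii) gives $\mathbb P(\hat y\ge\Lambda^{-3}\|w\|)\ge q(w)/2-\mathrm{negl}$ for every $w$. Combine this with Lemma F.1(ii) and (4). W.o.p. the following hold on every time interval and for every power of two $\omega\in[e^{-2\Lambda},1]$:
$$\#\{\text{hits at misaligned iterates}\}\le C\,\#\{t:y'_t\ge\Lambda^{-3}\}+C\Lambda^2,\tag{14}$$
$$\#\{\text{hits at misaligned iterates of norm}\ge\omega\}\le Cp\,\#\{t:\hat y_t\ge\omega\Lambda^{-3}\}+C\Lambda^2.\tag{15}$$

*Step 3: every $n$ hits shrink the norm.* Suppose there are at least $\lfloor\Lambda\rfloor n$ hits. Cut the start of the trajectory into $\lfloor\Lambda\rfloor$ consecutive blocks with $n$ hits each. Fix a block $[t',t'')$ and let $W=\max_{t'\le t\le t''}\|w_t\|$. Sums below run over this block.

At most one hit occurs at a tiny iterate (Proposition A.4). So Step 1 and (14) give $\sum y_t'^2\ge cn\Lambda^{-6}$. The bias coordinate of (13) gives
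$$\alpha\sum\hat y_t\le2W+\alpha n\Lambda.\tag{16}$$
Expanding the square in (13), with $d/2\le\|x_t\|^2\le3d/2$ and $\alpha d\le1$, gives
$$-2\alpha\hat y_t^2+\tfrac12\alpha^2d\,y_t'^2\ \le\ \|w_{t+1}\|^2-\|w_t\|^2\ \le\ 2\alpha\hat y_ty'_t+\tfrac32\alpha^2d\,y_t'^2.\tag{17}$$
Sum the left inequality, and use (16) and $\hat y_t\le\Lambda W$:
$$c\,\alpha^2dn\Lambda^{-6}\le5\Lambda W^2+2\Lambda^2\alpha nW.$$
Since $n\le\Lambda^{-7}\sqrt{dn}$, this forces
$$W\ge\Lambda^{-4}\alpha\sqrt{dn}\ge\Lambda^3\alpha n.\tag{18}$$

In particular $\alpha\sum\hat y_t\le3W$. Choose a power of two $\omega\in(W/16,W/8]$. By (15), the number $n'$ of hits in the block at iterates of norm at least $\omega$ satisfies
$$n'+1\le Cp\Lambda^3/\alpha+C\Lambda^2\le Cd\Lambda^{-28}<n.$$
By (17) and (18), the squared norm increases only at hits, each time by at most $\iota=2\Lambda^{10}W^2/n$. Thus $(n'+1)\iota\le W^2/64$.

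As $n'<n$, the norm is below $\omega$ at some time in the block. From the first such time to the end of the block, $\|w_t\|^2\le\omega^2+(n'+1)\iota\le W^2/32$. So the maximum $W$ is attained earlier, and $W^2\le\|w_{t'}\|^2+W^2/64$. We conclude that
$$\|w_{t''}\|\le\|w_{t'}\|/5,\qquad\|w_{t'}\|\ge W/2\ge\alpha\ge e^{-\Lambda}.$$
By the first inequality, the last block starts at norm at most $5^{2-\Lambda}<e^{-\Lambda}$. This contradicts the second. ∎

**Lemma F.3 (small steps).** *For every reset scheme, some adversary using only targets $v_{p_0,u}$ forces $\mathbb ER_T\ge c\min\{1,K\Lambda^{-14}/(\alpha T)\}$.*

*Proof.* Let $n=\min\{\lfloor T/K\rfloor,\lceil\Lambda^{-14}/\alpha\rceil\}$. Play $K$ tasks of $n$ rounds, each with a fresh uniform $u$, and keep the last target afterwards.

In one of these $Kn$ rounds, let $\theta$ be the latest reset point within the current task, or the task's initial weights if there is none. All candidates for $\theta$ are independent of $u$. By (12) and (6), w.o.p.
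$$|u^\top\tilde\theta|\le\Lambda^{-6}\|\theta\|,\qquad\|w_t-\theta\|^2\le4\alpha(n-1)\Lambda^2(\|\theta\|+1)^2\le4\Lambda^{-12}(\|\theta\|+1)^2.$$
Here $s$ is an absolute constant. If $w_t$ were good, then $\|w_t\|\ge c$, and hence $\|\theta\|+1\le C\|w_t\|$. This would make $w_t$ misaligned, contradicting Lemma F.1. So each of the $Kn$ rounds costs at least $s/2$. ∎

**Proof of Theorem 3.4(a).** The targets of Lemma F.3 have constant energy and are admissible. If $\alpha<1/T$, that lemma already gives $\tilde\Omega(1)$. Otherwise consider the target of Lemma F.2.

If its energy is below $\epsilon$, then $1/\alpha\ge cd\Lambda^{-35}/\epsilon$, and Lemma F.3 gives $\tilde\Omega(\min\{1,Kd/(\epsilon T)\})$. If not, both adversaries are admissible, and
$$\max\big\{\min\{1,K/(\alpha T)\},\ \alpha d\big\}\ge\sqrt{Kd/T}.\qquad\blacksquare$$

**Proof of Theorem 3.4(b).** Let $\rho=(Kd/T)^{1/3}\le1$, and let $r$ be the threshold.

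*Case 1: $\alpha d\ge\rho$.* Then $\alpha\ge1/T$, and Lemma F.2 applies.

*Case 2: $r\le\Lambda^2/\rho$.* Play the single target $v_{p,u}$ with $u$ uniform and $p=c_1/r$. Choose the constant $c_1\le\min\{p_0,1/8\}$ so small that good weights have $q\le1/(2r)$.

From good weights, a reset follows within $r$ rounds with probability at least $1/2$. So from any time, the expected number of good rounds before the next reset is at most $2r$.

An iterate with no hit since its initialization solves (13) with $y'=0$. There are at most $T^2$ such candidate vectors, all independent of $u$. By (12), w.o.p. they are all misaligned. So every good round follows a positive label with no reset in between. The expected number of good rounds is then at most $2r\cdot pT+\mathrm{negl}\le T/2$. Hence $\mathbb ER_T\ge s/4\ge c\rho\Lambda^{-6}$.

*Case 3: $\alpha d<\rho$ and $r>\Lambda^2/\rho$.* Let $v^*=v_{p,u}$ with any $u$ and $p=c_2\rho$. Choose the constant $c_2\le p_0$ so small that weights good for $v^*$ have $q\le1/4$. The adversary repeats the following cycle $\lfloor K/2\rfloor$ times. It plays $v^*$ until the weights are good for $v^*$, and then plays $\mathbf e$ for $n=\lceil\Lambda^{-14}/(\alpha\rho)\rceil$ rounds.

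Consider the second phase of a cycle, starting from good weights $\theta$. By Lemma F.1, $cp\le q(\theta)\le Cp$ and $\|\theta\|\ge c\Lambda^{-2}$. After $j$ firings and no reset, (6) gives w.o.p.
$$\|w_t-\theta\|^2\le4\alpha j(\Lambda\|\theta\|+1)^2\le C\alpha j\Lambda^4\|\theta\|^2.$$
So as long as $j\le\Lambda^{-13}/\alpha$ and there is no reset, Proposition A.2 gives $q(\theta)/2\le q(w_t)\le2q(\theta)$.

W.o.p. neither condition fails during the phase. By (4), the number of firings up to the first failure is at most $Cpn+2\Lambda^2<\Lambda^{-13}/\alpha$. A reset needs $r$ consecutive silent rounds at the same weights. The probability that this ever happens at weights with $q\ge cp$ is at most $Te^{-cpr}=\mathrm{negl}$. Hence every round of the second phase has loss at least $1-q(w_t)\ge1/2$.

If all cycles finish by time $T$, the total loss is at least $cKn\ge c\Lambda^{-14}Kd/\rho^2=c\Lambda^{-14}\rho T$. Otherwise every round lies in one of the two phases and costs at least $cp\Lambda^{-4}$. In both cases $R_T\ge c\rho\Lambda^{-14}$. ∎

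For completeness, we include the standard dimension-counting bound used in Section 3.2.

**Proposition F.4.** *For any $d$ with $Kd\le T$, every learner that sees only the examples has $\mathbb ER_T\ge Kd/(16T)$ against some sequence of $K$ zero-bias unit targets.*

*Proof.* Play $K$ tasks of $\lceil d/2\rceil$ rounds with independent uniform targets $(u,0)$. In any of these rounds, let $u_\perp$ be the component of $u$ orthogonal to the earlier inputs $z$ of the task. Then $\mathbb E\|u_\perp\|^2\ge1/2$.

Given the examples so far, $u'=u-2u_\perp$ has the same law as $u$. By (2),
$$\mathbb E_z\big(\sigma(u^\top z)-\sigma(u'^\top z)\big)^2\ge\big\|\mathbb E_z\big[(\sigma(u^\top z)-\sigma(u'^\top z))z\big]\big\|^2=\|u_\perp\|^2.$$
So any predictor has average loss at least $\|u_\perp\|^2/4$ over these two targets. Each of the rounds therefore costs at least $1/8$ in expectation. ∎
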